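# Two days of absence make a limit on consecutive working days hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several personnel rostering problems with individual availabilities can be solved as network flow problems, but these formulations do not accommodate a maximum of $m$ consecutive working days. The present paper locates the boundary of tractability for this constraint, for a single shift and no other contractual constraints. Feasibility can be decided in polynomial time if each employee has at most one period of absence. For every fixed $m\ge2$, it is NP-complete even if each employee is absent on at most two days, and also if each employee is available during a single interval. Hardness extends to every fixed rule of the form "at most $m$ working days in any $w$ consecutive days" with $1\le m<w$ and $w\ge3$, using at most $2(w-m)$ days of absence per employee. The proof also shows that the unit-time job shop problem $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$ is strongly NP-hard, and that the vertex-disjoint paths problem is NP-complete on unit interval graphs.

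*Keywords:* Personnel rostering, Computational complexity, Series constraints, Job shop scheduling

## 1. Introduction

Most employment contracts limit the number of consecutive working days, and most rosters must respect some leave. It is therefore natural to ask whether efficient algorithms can handle these two requirements together.

Smet, Brucker, De Causmaecker, and Vanden Berghe (2016) give minimum cost flow formulations for rostering with arbitrary availabilities. Their most general model bounds the number of days worked within each of several pairwise disjoint sets of days. They observe that a limit on consecutive working days has the same form, except that its sets overlap, and that their network fails for this reason. Their argument does not exclude a different network or algorithm.

Other work approaches the question from both sides. Brucker, Qu, and Burke (2011) solve a single shift problem with contiguous availability and no time-related constraints. Nießen and Paschmanns (2024) correct a hardness proof of Brunner, Bard, and Köhler (2013), and show that limits on consecutive days are by themselves tractable when all employees are identical and always available. Their hardness results require a bound on each employee's total number of days worked or days-off. Such totals also underlie the hardness of the colouring problem of Dror, Finke, Gravier, and Kubiak (1999). Den Hartog (2016) classifies many combinations of constraints, and den Hartog, Hoogeveen, and van der Zanden (2023) prove hardness for days-off requests combined with forbidden shift sequences. Related colouring problems on unit interval graphs and paths are hard when the clique size or separation distance grows with the input (Das, Opler, & Valla, 2025; Marx, 2006).

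The present paper proves hardness with one shift, no bound on totals, any fixed limit $m\ge2$, and at most two days of absence per employee. Both numerical thresholds are best possible unless P = NP. The case $m=1$ is known to be polynomially solvable, and the case of one period of absence per employee is shown here to be so as well. Table 1 summarises the situation.

**Table 1.** Feasibility with a single shift and at most $m$ consecutive working days, for fixed $m$.

| Employee availability | $m=1$ | $m\ge2$ |
|---|---|---|
| Full | Polynomial | Polynomial (Nießen & Paschmanns, 2024) |
| At most one period of absence | Polynomial | **Polynomial** (Theorem 1) |
| At most two days of absence | Polynomial | **NP-complete** (Corollary 2) |
| Contiguous | Polynomial | **NP-complete** (Corollary 2) |

The reduction passes through a job shop with unit processing times. With two machines, efficient algorithms are known for maximum lateness without release dates (Brucker, 1981), and for makespan with release dates (Timkovsky, 1997). Their common generalisation, $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$, has to the best of our knowledge remained open (see the classification of Brucker and Knust). It is shown here to be strongly NP-hard. A second consequence strengthens the NP-completeness of vertex-disjoint paths on interval graphs (Natarajan & Sprague, 1996) to unit interval graphs.

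Section 2 defines the rostering problems, and Section 3 treats the tractable cases. Section 4 proves the job shop result, which Section 5 transfers to rostering. Section 6 concludes.

## 2. Rostering problems with series constraints

Let $E=\{1,\dots,e\}$ be the set of employees and $T=\{1,\dots,t\}$ the set of days. The *demand* on day $j$ is $d_j$. Employee $i$ is *absent* on the days in a given set $\bar T_i$, and *available* on all other days. A *period of absence* is a maximal interval of days in $\bar T_i$. Availability is *contiguous* if the available days form one interval. An employee who is available but does not work is said to *rest*.

Let $1\le m<w\le t$. A *window* is a set $W_y=\{y,\dots,y+w-1\}\subseteq T$. With $x_{ij}=1$ if employee $i$ works on day $j$, problem $\mathcal R(m,w)$ asks whether the following system is feasible.

$$\sum_{i\in E}x_{ij}=d_j\qquad\forall\, j\in T\tag{1}$$

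$$x_{ij}=0\qquad\forall\, i\in E,\ j\in\bar T_i\tag{2}$$

$$\sum_{j\in W_y}x_{ij}\le m\qquad\forall\, i\in E,\ W_y\subseteq T\tag{3}$$

$$x_{ij}\in\{0,1\}\qquad\forall\, i\in E,\ j\in T\tag{4}$$

Constraints (1) express the demand, constraints (2) the absences, and constraints (3) the limit in each window. Problem $\mathcal R(m)=\mathcal R(m,m+1)$ allows at most $m$ consecutive working days. In that case, (3) is Equation (18) of Smet et al. (2016) for one shift.

All these problems are in NP. Since surplus assignments can be deleted, replacing (1) by a minimum requirement does not affect feasibility.

A stretch of working days cannot extend across an absence, which gives the following lemma.

**Lemma 1.** *In $\mathcal R(m)$, replacing an employee by one employee for each of their maximal intervals of availability does not affect feasibility.*

## 3. Polynomially solvable cases

### 3.1. Single shift, varying demand, one period of absence, consecutive days worked (maximum), feasibility

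Let $w=m+1$. Consider first a group of $n$ employees in which employee $i$ is available exactly on the days $[1,\beta_i]$. Let $n_y$ be the number of these employees who are available throughout $W_y$. For a vector $p$, write $p(W_y)=\sum_{j\in W_y}p_j$.

**Lemma 2.** *Let $p_1,\dots,p_t$ be non-negative integers. The group can satisfy (2)–(4), with at most $p_j$ employees resting on each day $j$, if and only if $p(W_y)\ge n_y$ for every window.*

**Proof.** An employee available throughout a window must rest in it, so the condition is necessary.

For sufficiency, construct a network with a source $0$, a node of capacity $p_j$ for each day $j$, a node of capacity one for each employee, and a sink. Node $j\in\{0,\dots,t\}$ has an arc to day $j'$ if $0<j'-j\le m+1$, and to employee $i$ if $0\le\beta_i-j\le m$. Every employee has an arc to the sink. The days on a path from the source to employee $i$ form a valid set of rest days for $i$. By the max-flow min-cut theorem, it suffices to show that every set $U$ of day and employee nodes separating source and sink has capacity at least $n$.

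If no window within $[1,\beta_i]$ is contained in $U$, the days of $[1,\beta_i]\setminus U$ give a path from the source to employee $i$, and hence $i\in U$. Thus, if $U$ contains no window, it contains all $n$ employees. Otherwise, let $W_y$ be the first window contained in $U$. Then $U$ contains the $n-n_y$ employees who are not available throughout $W_y$. Its capacity is therefore at least $p(W_y)+n-n_y\ge n$. □

**Theorem 1.** *Problem $\mathcal R(m)$ can be solved in polynomial time if each employee has at most one period of absence, even when $m$ is part of the input.*

**Proof.** After applying Lemma 1, every interval of availability starts on day $1$ or ends on day $t$. Put the employees whose interval starts on day $1$ in one group, and the others in a second group. Let $n_y$ and $n'_y$ count the employees of each group who are available throughout $W_y$. Let $\sigma_j$ be the number of employees available on day $j$, minus $d_j$.

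The minimum demand is met exactly when at most $\sigma_j$ employees rest on each day $j$. Apply Lemma 2 to the first group and, with time reversed, to the second. A roster then exists if and only if some integer vector $p$ satisfies

$$0\le p_j\le\sigma_j\quad\forall\, j,\qquad n_y\le p(W_y)\le\sigma(W_y)-n'_y\quad\forall\, y.$$

These are difference constraints on the partial sums of $p$, and can be solved with the Bellman–Ford algorithm. Two maximum flow computations produce the roster. □

Nießen and Paschmanns (2024) use difference constraints on partial sums in a similar way for fully available employees.

### 3.2. Single shift, varying demand, arbitrary absences, no two consecutive days worked, feasibility

Problem $\mathcal R(1)$ is list edge multicolouring of a path. Its tractability follows from Marcotte and Seymour (1990); see also Marx (2004). A proof is included for completeness.

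**Theorem 2** (Marcotte & Seymour, 1990). *Problem $\mathcal R(1)$ can be solved in polynomial time.*

**Proof.** Put $d_0=d_{t+1}=0$. Create nodes $j$ and $(i,j)$ for $0\le j\le t$ and $i\in E$. For even $j$, node $j$ has supply $d_j+d_{j+1}$ and a unit capacity arc to every $(i,j)$. For odd $j$, it has demand $d_j+d_{j+1}$ and a unit capacity arc from every $(i,j)$. If $i$ is available on day $j$, join $(i,j-1)$ and $(i,j)$ by an arc directed from the even index to the odd one, and let $x_{ij}$ be its flow.

The capacities express (3). The supplies and demands fix the number of assignments on days $j$ and $j+1$ together at $d_j+d_{j+1}$. By induction from $j=0$, this is equivalent to (1). □

## 4. An auxiliary job shop problem

A *slot instance* consists of machines, slots $1,\dots,N$, and jobs. Each slot belongs to one machine. Each job has a *range*, which is an interval of slots, and a *route*, which is either one machine $(M)$ or two distinct machines $(M,M')$. The job has one operation on each machine of its route.

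A *schedule* assigns to every operation a slot of its machine within the job's range. No slot may be used twice, and the operations of a job must occur in the order of its route. An instance is *balanced* if every machine has as many operations as slots.

Problem $\mathcal S(q)$ asks whether a schedule exists for a balanced instance whose machines are the elements of $\mathbb Z_q$, and whose two-machine routes all have the form $(h,h+1)$. Its hardness is derived from the following result.

**Theorem 3** (de Berg & Khosravi, 2012). *Satisfiability is NP-complete for formulas in which each clause has at most three literals, all positive or all negative, and which are given with a crossing-free drawing of the following kind. Variables are disjoint segments on a horizontal line. Positive clauses are horizontal segments above the line, and negative clauses are horizontal segments below it. Vertical legs join each clause to its variables.*

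Number the variables $z_1,\dots,z_n$ from left to right, and assume that each occurs in some clause. By doubling legs, every clause may be assumed to have exactly three. On each side of the line, order the legs from left to right. The drawing gives two properties.

- **(L1)** The indices of the legs' variables are non-decreasing.
- **(L2)** If a leg of clause $\Gamma'$ lies between two legs of another clause $\Gamma$, all legs of $\Gamma'$ lie between those two legs. Clause $\Gamma'$ is then *nested* in $\Gamma$.

The formula is first encoded on many machines, which are afterwards merged into $q$ machines.

### 4.1. Relays and forks

Two gadgets are used. Each occupies consecutive slots and has designated sets of slots called *ports*. One port is its *entry*, and the others are *exits*. In a schedule, a port is *closed* if all its slots are used by the gadget's own jobs, and *open* otherwise.

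A *relay* on $(M,M')$ has the four slots

$$u_1\ \ v_1\ \ u_2\ \ v_2$$

in this order. The $u$-slots belong to $M$ and the $v$-slots to $M'$. There is one job, with route $(M,M')$ and range $[u_1,v_2]$. The entry is $\{u_1\}$ and the exit is $\{v_2\}$.

A *fork* on $(M,M',M'')$ has the ten slots

$$a_0\ \ a_1\ \ b_1\ \ a_2\ \ b_2\ \ a_3\ \ b_3\ \ c_1\ \ b_4\ \ c_2$$

in this order. The $a$-, $b$- and $c$-slots belong to $M$, $M'$ and $M''$, respectively. The entry is $\{a_0\}$, and the exits are $\{b_2,b_3,b_4\}$ and $\{c_2\}$. Table 2 lists the four jobs.

**Table 2.** The jobs of a fork, and three schedules, each headed by its only closed port.

| Job | Route | Range | $\{a_0\}$ | $\{b_2,b_3,b_4\}$ | $\{c_2\}$ |
|---|---|---|---|---|---|
| $F$ | $(M)$ | $[a_0,a_2]$ | $a_0$ | $a_1$ | $a_2$ |
| $G$ | $(M,M')$ | $[a_1,b_4]$ | $a_1,b_1$ | $a_3,b_4$ | $a_1,b_1$ |
| $H$ | $(M,M')$ | $[a_2,b_3]$ | $a_2,b_2$ | $a_2,b_2$ | $a_3,b_3$ |
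| $K$ | $(M',M'')$ | $[b_3,c_2]$ | $b_3,c_1$ | $b_3,c_1$ | $b_4,c_2$ |

**Lemma 3.** *Every schedule of a relay or fork closes at least one port. For each port, some schedule closes only that port.*

**Proof.** The schedules of a relay are $(u_1,v_1)$, $(u_2,v_2)$ and $(u_1,v_2)$. They close the entry, the exit, and both ports, respectively.

For a fork, Table 2 proves the second statement. Suppose that $\{a_0\}$ and $\{c_2\}$ are open. Then $K$ uses $c_1$, and hence $b_3$. This forces $H$ to use $b_2$, and hence $a_2$. Job $F$ must now use $a_1$. Consequently, $G$ uses $a_3$, and hence $b_4$. The port $\{b_2,b_3,b_4\}$ is therefore closed. □

### 4.2. Encoding a formula

The *positive half* of the instance is built from the positive clauses. Each clause $\Gamma$ has four machines $A_\Gamma,B_\Gamma,C_\Gamma,C'_\Gamma$, whose *levels* are $0,1,2,2$. Each leg $\lambda$ has a machine $D_\lambda$ of level $3$. Each variable $z_k$ has a machine $X_k$ of level $4$.

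The slots are laid out in two passes. The first pass scans the legs from left to right. For a clause $\Gamma$ with legs $\lambda_1<\lambda_2<\lambda_3$, it appends

- at $\lambda_1$, a *first fork* on $(A_\Gamma,B_\Gamma,C_\Gamma)$, followed by a *second fork* on $(B_\Gamma,C'_\Gamma,D_{\lambda_1})$;
- at $\lambda_2$, a relay on $(C'_\Gamma,D_{\lambda_2})$;
- at $\lambda_3$, a relay on $(C_\Gamma,D_{\lambda_3})$.

The second pass scans the legs from right to left. For a leg $\lambda$ of variable $z_k$, it appends a *terminal relay* on $(D_\lambda,X_k)$.

Machine $A_\Gamma$ receives a *blocker*, a one-operation job whose range is the single slot $a_0$ of the first fork. Each machine of level $1$, $2$ or $3$ occurs in exactly two gadgets, and owns an exit of the earlier one and the entry of the later one. It receives a *wire*, a one-operation job whose range runs from the first slot of that exit to that entry. The wire can use precisely the slots of these two ports. The wires join the gadgets of each clause into a tree, rooted at the first fork, whose leaves are the three terminal relays.

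The *negative half* is built in the same way from the negative clauses, sharing only the machines $X_k$. It is then mirrored: the order of its slots is reversed, its routes are reversed, and each level $\ell$ becomes $8-\ell$. Mirroring maps schedules bijectively to schedules. The mirrored half is placed after the positive half. Every two-machine route now leads from some level $\ell$ to level $\ell+1$.

The slots of $X_k$ come in pairs, one for each terminal relay, and the positive pairs precede the negative ones. For every two successive pairs, $X_k$ receives a *link*, a one-operation job whose range runs from the second slot of the earlier pair to the first slot of the later pair.

**Lemma 4.** *The constructed instance has a schedule if and only if the formula is satisfiable.*

**Proof.** Call a pair of $X_k$ *early* if its terminal relay uses its first slot, and *late* otherwise. A terminal relay closes its exit exactly when its pair is late in the positive half, or early in the negative half.

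Consider a schedule and a clause. The blocker ensures that the entry of the first fork is open. If a gadget has an open entry, Lemma 3 shows that it has a closed exit. Unless the gadget is a terminal relay, the wire at that exit must occupy the entry of the next gadget in the tree, which is then open. Repeating this argument gives a terminal relay with a closed exit. Every positive clause therefore has a late pair, and every negative clause an early pair.

A late pair forces the following link into the first slot of the next pair, which is then late as well. Set $z_k$ to true if and only if $X_k$ has a late positive pair. This satisfies the positive clauses. A variable with an early negative pair is false, so the negative clauses are also satisfied.

Conversely, take a satisfying assignment. In each clause, choose a leg whose literal is true, and consider the path from the root to its terminal relay. Schedule each gadget on this path so that only the exit along the path is closed; for the terminal relay, this is its single exit. Schedule all other gadgets so that only their entry is closed. Each wire on the path uses its open entry, and every other wire uses a free slot of its open exit. The blocker's slot is free.

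Next, change every terminal relay that is off the path and has a true literal from $(u_1,v_1)$ to $(u_1,v_2)$. This affects no wire. Now all pairs of a true variable are late, and all pairs of a false variable are early. In the first case, each link uses the first slot of its later pair. In the second case, it uses the second slot of its earlier pair. □

On each of its machines, a gadget has one more slot than it has operations. The blocker thus balances $A_\Gamma$. Any other machine occurs in some number $g$ of gadgets and has $g-1$ wires or links, leaving one spare slot. Give each such machine a one-operation job whose range runs from the machine's first slot to its last. This job can always use the spare slot, so Lemma 4 remains valid. The instance is now balanced.

### 4.3. Merging the machines

When two machines are merged, a job may gain access to slots intended for other jobs. The nested layout will ensure that it can never use them.

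The *extent* of machine $M$ is the smallest interval containing its slots and the ranges of all jobs with an operation on $M$. Machine $M$ *sees* another machine $M'$ if their levels do not differ by exactly one and the extent of $M$ contains a slot of $M'$.

**Lemma 5.** *The relation "sees" has no directed cycle.*

**Proof.** Table 3 lists the extents for levels $0$ to $3$ in the positive half, for a clause $\Gamma$ with legs $\lambda_1<\lambda_2<\lambda_3$ and an arbitrary leg $\lambda$.

**Table 3.** Extents used in the proof of Lemma 5.

| Machine | Start of extent | End of extent | Machines it can see |
|---|---|---|---|
| $A_\Gamma$ | $a_0$ of first fork | $b_4$ of first fork | $C_\Gamma$ |
| $B_\Gamma$ | $a_1$ of first fork | $b_4$ of second fork | $D_{\lambda_1}$ |
| $C_\Gamma$ | $b_3$ of first fork | End of first-pass relay at $\lambda_3$ | $C'_\Gamma$, and machines of clauses nested in $\Gamma$ |
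| $C'_\Gamma$ | $a_1$ of second fork | End of first-pass relay at $\lambda_2$ | Machines of clauses nested in $\Gamma$ |
| $D_\lambda$ | $b_3$ of second fork at $\lambda$, or start of first-pass relay at $\lambda$ | End of terminal relay of $\lambda$ | $D_\mu$ with $\mu>\lambda$, and machines of clauses whose first leg follows $\lambda$ |

The rows for $C_\Gamma$ and $C'_\Gamma$ use (L2). All $a$-slots of a fork precede $b_3$, so $C_\Gamma$ does not see $A_\Gamma$, and $D_{\lambda_1}$ does not see $B_\Gamma$. For $\mu<\lambda$, the first-pass slots of $D_\mu$ precede the extent of $D_\lambda$, and its second-pass slots follow it.

In every row, a machine sees only machines of levels $0$ to $3$ whose first slot is later than its own. These machines therefore lie on no cycle. By symmetry, neither do those of levels $5$ to $8$.

Finally, the extent of $X_k$ lies within the two sequences of terminal relays, where only levels $3$, $4$ and $5$ occur. By (L1), the variable indices are non-increasing along the positive sequence and non-decreasing along the mirrored negative one. Thus $X_k$ sees only machines $X_l$ with $l<k$. □

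**Theorem 4.** *Problem $\mathcal S(q)$ is NP-complete for every fixed $q\ge2$.*

**Proof.** Membership in NP is clear. In the instance above, merge all machines whose levels are congruent modulo $q$. The result is an instance of $\mathcal S(q)$, constructed in polynomial time. Every original schedule is a schedule of the merged instance.

Conversely, consider a schedule of the merged instance. By Lemma 5, the original machines can be ordered so that each sees only earlier ones. We show by induction along this order that the operations of each original machine $M$ fill exactly its own slots.

Suppose that an operation of $M$ uses a slot of another original machine $M'$. Their levels are congruent modulo $q\ge2$, so they do not differ by one. Hence $M$ sees $M'$. By induction, the slots of $M'$ are filled by its own operations, a contradiction. The operations of $M$ therefore use only its own slots, and fill them because the original instance is balanced.

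Both instances thus have the same schedules. Lemma 4 and Theorem 3 complete the proof. □

**Corollary 1.** *Problem $J2\,|\,r_j,p_{ij}=1\,|\,L_{\max}$ is strongly NP-hard, even if every job has at most two operations.*

**Proof.** Take an instance of $\mathcal S(2)$, and identify slot $\tau$ with the time interval $[\tau-1,\tau]$. A job with range $[r,s]$ receives release date $r-1$ and due date $s$. For each slot $\tau$, add a one-operation job on the machine to which $\tau$ does not belong, with release date $\tau-1$ and due date $\tau$.

Rounding all start times down preserves feasibility and does not increase lateness, so start times may be assumed integral. A solution with $L_{\max}\le0$ then corresponds exactly to a schedule of the slot instance. All dates are at most $N$. □

## 5. Hard cases

### 5.1. Single shift, varying demand, bounded absence, days worked per window (maximum), feasibility

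Fix $1\le m<w$ with $w\ge3$, and take an instance of $\mathcal S(w)$ with $N$ slots and $e$ jobs. Each job becomes an employee. The demand will force employees to repeat their assignments every $w$ days, except that each slot makes one employee postpone a recurring working day. Absences will prescribe which postponements each employee needs.

A *pattern* is an $m$-element subset of $\mathbb Z_w$. The *move at $k$* is applicable to a pattern that contains $k$ but not $k+1$, and replaces $k$ by $k+1$. Associate machine $h$ with the move at

$$\rho(h)=\begin{cases}-h&\text{if }m\ge2,\\ h&\text{if }m=1.\end{cases}$$

For a job $i$ whose route starts at $h$, let

$$P_i=\{\rho(h)-m+1,\dots,\rho(h)\}.$$

The only move applicable to $P_i$ is the move at $\rho(h)$. After this move, the move at $\rho(h+1)$ is applicable. Indeed, for $m\ge2$ the new pattern contains $\rho(h)-1$ but not $\rho(h)$, and for $m=1$ it is $\{\rho(h)+1\}$. Let $Q_i$ be the pattern obtained from $P_i$ by the one or two moves associated with the route of $i$.

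For convenience, number the days $0,\dots,(2N+1)w-1$. The windows are then $W_0,\dots,W_{2Nw}$. For a slot $\tau$ of machine $h$, define $y_\tau$ by

$$(2\tau-1)w\le y_\tau<2\tau w,\qquad y_\tau-1\equiv\rho(h)\pmod w.$$

The set $Y=\{y_1,\dots,y_N\}$ contains no two consecutive integers and no multiple of $2w$.

Let job $i$ have range $[r_i,s_i]$. Employee $i$ is absent on the days of $W_{2(r_i-1)w}$ whose residue is not in $P_i$, and on the days of $W_{2s_iw}$ whose residue is not in $Q_i$. These are $2(w-m)$ days. Note that

$$2(r_i-1)w<y_\tau<2s_iw\quad\Longleftrightarrow\quad r_i\le\tau\le s_i.\tag{5}$$

For $0\le j<w$, let $d_j$ be the number of jobs $i$ with $j\in P_i$. These demands sum to $em$. The remaining demands are determined successively by

$$\sum_{j\in W_y}d_j=\begin{cases}em-1&\text{if }y\in Y,\\ em&\text{otherwise.}\end{cases}\tag{6}$$

Call a binary row $(x_j)$ *regular* if it has $m$ working days in every $W_y$ with $y\notin Y$, and $m$ or $m-1$ in every $W_y$ with $y\in Y$. The row *takes* slot $\tau$ if it has $m-1$ working days in $W_{y_\tau}$. For $y\notin Y$, its *pattern at $y$* is the set of residues of its working days in $W_y$.

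**Lemma 6.** *As $y$ increases through the indices outside $Y$, the pattern of a regular row changes exactly when $y$ passes $y_\tau$ for a slot $\tau$ that the row takes. The change is the move at $y_\tau-1$.*

*Conversely, given a pattern and an increasing sequence of slots whose moves are successively applicable to it, some regular row has that pattern at $0$ and takes exactly those slots.*

**Proof.** From $W_j$ to $W_{j+1}$, the number of working days changes by $x_{j+w}-x_j$. Hence a row with $m$ working days in $W_0$ is regular and takes exactly a set $S$ of slots if and only if

$$(x_{y_\tau-1},x_{y_\tau})=(1,0),\qquad(x_{y_\tau-1+w},x_{y_\tau+w})=(0,1)\qquad\forall\,\tau\in S,$$

and $x_{j+w}=x_j$ whenever $j\notin\{y_\tau-1,y_\tau:\tau\in S\}$. This proves the first statement.

For the second, fill $W_0$ according to the given pattern and use these equations to continue the row from left to right. Applicability of the moves guarantees that $(x_{y_\tau-1},x_{y_\tau})=(1,0)$ for each $\tau\in S$. □

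**Lemma 7.** *The constructed system (1)–(4) is feasible if and only if the slot instance has a schedule.*

**Proof.** Suppose that a schedule exists. Since the instance is balanced, every slot is used exactly once. By Lemma 6, employee $i$ has a regular row that starts with pattern $P_i$ and takes precisely the slots of job $i$. Regular rows satisfy (3). By (5), the row has pattern $P_i$ at $2(r_i-1)w$ and pattern $Q_i$ at $2s_iw$, so it satisfies (2). The daily totals agree with the demand on $W_0$ and satisfy (6). They therefore agree with the demand on all days.

Conversely, suppose that a roster exists. By (1), (3) and (6), every row is regular and every slot is taken by exactly one employee. The absences of employee $i$ force the pattern $P_i$ at $2(r_i-1)w$ and the pattern $Q_i$ at $2s_iw$.

Let $\nu_{ik}$ be the number of moves at $k$ that employee $i$ makes between these two indices. Let $\nu^*_{ik}$ be the number of moves at $k$ in the definition of $Q_i$. Both sequences of moves turn $P_i$ into $Q_i$. Residue $k$ enters a pattern through a move at $k-1$ and leaves it through a move at $k$, so

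$$\nu_{i,k-1}-\nu_{ik}=\nu^*_{i,k-1}-\nu^*_{ik}\qquad\forall\,k\in\mathbb Z_w.$$

Thus $\delta_i=\nu_{ik}-\nu^*_{ik}$ does not depend on $k$. A job has at most two operations and $w\ge3$, so some $\nu^*_{ik}$ is zero. Hence $\delta_i\ge0$. There are $N$ slots and, by balance, $N$ operations. Therefore

$$N\ge\sum_{i,k}\nu_{ik}=N+w\sum_i\delta_i,$$

and every $\delta_i$ is zero.

By (5), and because $\rho$ is a bijection, employee $i$ takes one slot in $[r_i,s_i]$ on each machine of the job's route, and no other slots. They occur in the order of the route, since only the move of its first machine is applicable to $P_i$. These slots form a schedule. □

The construction takes polynomial time. If some $d_j$ lies outside $\{0,\dots,e\}$, Lemma 7 shows that no schedule exists, and a fixed infeasible instance is returned instead. Together with Theorem 4, this proves the main result.

**Theorem 5.** *For all fixed $1\le m<w$ with $w\ge3$, problem $\mathcal R(m,w)$ is strongly NP-complete, even if each employee is absent on at most $2(w-m)$ days.*

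In every feasible roster of the construction, employee $i$ works exactly $(2N+1)m-\nu^*_{i,w-1}$ days. This follows by summing over the disjoint windows $W_0,W_w,\dots,W_{2Nw}$. The theorem therefore remains valid when each employee's number of days worked is prescribed, as in problem $\mathcal P_4$ of Smet et al. (2016).

### 5.2. Single shift, two days of absence or contiguous availability, consecutive days worked (maximum)

**Corollary 2.** *For every fixed $m\ge2$, problem $\mathcal R(m)$ is strongly NP-complete under each of the following restrictions separately:*

*(a) each employee is absent on at most two days;*

*(b) each employee has contiguous availability, and the demand is the same on all days.*

**Proof.** Part (a) is Theorem 5 with $w=m+1$. For (b), apply Lemma 1 and let $d=\max_jd_j$. For every day $j$, add $d-d_j$ employees who are available only on that day, and raise the demand to $d$. With minimum demand, the added employees may all be assumed to work, so feasibility is unchanged. □

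Part (b) shows that the contiguous availability problem of Brucker et al. (2011) becomes hard when this one constraint is added. Replacing each day of absence in (a) by an assignment cost of one gives the corresponding result for preferences.

**Corollary 3.** *For every fixed $m\ge2$, deciding whether $\mathcal R(m)$ has a roster of total assignment cost zero is NP-complete. This holds even if all employees are always available, all costs are $0$ or $1$, and each employee has at most two non-zero costs.*

The last consequence concerns the *vertex-disjoint paths problem*. Given a graph and a list of terminal pairs, it asks whether the pairs can be joined by mutually vertex-disjoint paths.

**Corollary 4.** *The vertex-disjoint paths problem, with the number of pairs part of the input, is NP-complete on unit interval graphs.*

**Proof.** Membership in NP is clear. Take an instance of $\mathcal R(2)$ in which employee $i$ is available on $[\alpha_i,\beta_i]$. Define $\sigma_j$ as in Theorem 1. We may assume $\sigma_j\ge0$, since otherwise the instance is infeasible. Place $\sigma_j$ vertices at position $j$ on a line, and add two terminals for each employee $i$, at positions $\alpha_i-1$ and $\beta_i+1$. Join vertices whose positions differ by at most three. The result is a unit interval graph.

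The rest days of a roster give disjoint paths between the terminal pairs. Conversely, in a family of disjoint paths, the path of $i$ avoids all other terminals and visits at least one of every three consecutive positions in $[\alpha_i,\beta_i]$. Let $i$ rest on the visited days in this interval and work on the others. Then (3) holds, and at most $\sigma_j$ employees rest on day $j$, so the minimum demand is met. □

## 6. Conclusions and future research

Unless P = NP, the disjoint day sets of Smet et al. (2016) cannot be replaced by sliding windows of any fixed length $w\ge3$, whichever network or algorithm is used. For a single shift and a fixed maximum of $m\ge2$ consecutive working days, the boundary lies between one period of absence per employee and two separate days of absence. The hard cases include the common limits of five and six consecutive days.

For practice, the results separate two apparently similar situations. With one shift and no other contractual constraints, a roster in which everybody takes one block of leave can be found by shortest path and flow computations. Allowing everybody to request two separate days-off makes the problem NP-complete.

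The instances in Theorem 5 have almost no spare capacity, and it would be useful to know how much spare capacity restores tractability. For general windows, the smallest number of absences that causes hardness also remains to be determined.

## References

de Berg, M., & Khosravi, A. (2012). Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications, 22*(3), 187–205.

Brucker, P. (1981). Minimizing maximum lateness in a two-machine unit-time job shop. *Computing, 27*, 367–370.

Brucker, P., & Knust, S. (n.d.). *Complexity results for scheduling problems*. Online tables, Universität Osnabrück.

Brucker, P., Qu, R., & Burke, E. K. (2011). Personnel scheduling: Models and complexity. *European Journal of Operational Research, 210*(3), 467–473.

Brunner, J. O., Bard, J. F., & Köhler, J. M. (2013). Bounded flexibility in days-on and days-off scheduling. *Naval Research Logistics, 60*(8), 678–701.

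Das, A. K., Opler, M., & Valla, T. (2025). Precoloring extension with demands on paths. arXiv:2509.18936.

Dror, M., Finke, G., Gravier, S., & Kubiak, W. (1999). On the complexity of a restricted list-coloring problem. *Discrete Mathematics, 195*, 103–109.

den Hartog, S. J. M. (2016). *On the complexity of nurse scheduling problems*. Master's thesis, Utrecht University.

den Hartog, S. J. M., Hoogeveen, H., & van der Zanden, T. C. (2023). On the complexity of Nurse Rostering problems. *Operations Research Letters, 51*(5), 483–487.

Marcotte, O., & Seymour, P. D. (1990). Extending an edge-coloring. *Journal of Graph Theory, 14*(5), 565–573.

Marx, D. (2004). List edge multicoloring in graphs with few cycles. *Information Processing Letters, 89*(2), 85–90.

Marx, D. (2006). Precoloring extension on unit interval graphs. *Discrete Applied Mathematics, 154*(6), 995–1002.

Natarajan, S., & Sprague, A. P. (1996). Disjoint paths in circular arc graphs. *Nordic Journal of Computing, 3*(3), 256–270.

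Nießen, F., & Paschmanns, P. (2024). The days on days off scheduling problem. arXiv:2410.23056.

Smet, P., Brucker, P., De Causmaecker, P., & Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. *European Journal of Operational Research, 249*(1), 67–75.

Timkovsky, V. G. (1997). A polynomial-time algorithm for the two-machine unit-time release-date job-shop schedule-length problem. *Discrete Applied Mathematics, 77*(2), 185–200.
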